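\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ts}{\tau^{*}}
\newcommand{\Ra}{\widetilde R}
\newcommand{\Da}{\widetilde D}
\newcommand{\F}{\mathcal F}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Bergsma--Dassios sign covariance on trees:\\
a local decomposition and exact zero sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
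Bergsma and Dassios recently decomposed the sign covariance of two real random
variables as $\ts=12\Da+24\Ra$, with both components nonnegative. We extend
their theorem to random elements of separable real trees and strengthen it to a
local statement. For every joint law $P$, with margins $\mu$ and $\nu$, there
are an explicit function $\Phi$ and an explicit constant $\Xi$, both sums of
squares, such that
\[
 \Da=\int\Phi\,dP+\tfrac13\,\Xi,\qquad \Ra=\iint\Phi\,d\mu\,d\nu .
\]
Each of $\Ra$ and $\ts$ vanishes exactly under independence. Among geodesic
spaces, real trees are the only ones on which this holds, and the only ones on
which $\ts$ is always nonnegative. We reduce the zero set of $\Da$ exactly to
that of Hoeffding's functional for copulas, and determine the pairs of margins
for which $\Da$ characterises independence. These results and the two formulas
are new even on the real line. There the local form also gives
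$\ts\geq\tau^2/4$ for Kendall's $\tau$, settling a question of Bergsma and
Dassios on the best constant. The proofs rest on one identity for five points of
a tree.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20; secondary
62G10, 05C05.

\section{Introduction and main results}

Many observed variables are not totally ordered. A nominal variable takes its
values at the tips of a star. A diagnosis code or a species sits in a hierarchy.
A response that records a type together with an intensity lies on a bundle of
rays with a common origin. These sample spaces, like the line itself, are
subsets of real trees. This paper shows that trees are the natural domain for
the sign covariance and its decomposition.

For four points of a metric space, put
\[
 a(z_1,z_2,z_3,z_4)=\sgn\{d(z_1,z_2)+d(z_3,z_4)-d(z_1,z_3)-d(z_2,z_4)\},
\]
with $\sgn(0)=0$. Given independent copies $(X_i,Y_i)$ of $(X,Y)$, write
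$a_X(ijkl)=a(X_i,X_j,X_k,X_l)$, and likewise for $Y$. The sign covariance of
\citet{BD14} is
\[
 \ts=\E\{a_X(1234)\,a_Y(1234)\}.
\]
For real variables with joint distribution function $F$, the functionals of
\citet{Hoeffding} and \citet{BKR} are
\[
 D=\int(F-F_XF_Y)^2\,dF,\qquad R=\iint(F-F_XF_Y)^2\,dF_X\,dF_Y .
\]
If the margins are atomless, then $\ts=12D+24R$ \citep{Yanagimoto,DHS,SDH}.
Thus $\ts$ is obtained by integrating a single nonnegative function against the
joint law and against the product of the margins.

To accommodate ties, \citet[Thms.~1 and~2]{BD26} introduced components $\Da$ and
$\Ra$, recalled below. For every law on $\R^2$ they proved that
$\ts=12\Da+24\Ra$, that $\Da,\Ra\geq0$, and that $\Ra=0$ only under
independence. They also showed that $\Da=0$ forces independence for purely atomic
laws and for absolutely continuous laws. Their positivity proof uses separate
finite-table inequalities for the two components, followed by a limit.

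We improve this theorem in three ways. First, it holds on all separable real
trees, and on no other geodesic spaces. Second, the classical structure survives
both ties and branching: apart from one further sum of squares, $\Da$ and $\Ra$
are integrals of the same explicit nonnegative function. Third, we describe the
zero set of $\Da$ for arbitrary laws in terms of the classical one.

The closest earlier work on trees is that of \citet{GH}. Their quartet covariance
of two finite labelled trees equals $\frac32\ts$ for the uniform law on the
labels, and they express it as a sum of squares. Positivity of $\ts$ itself on
finite trees is therefore theirs, and they use it to characterise independence on
$\R^2$. Their representation does not separate the components $\Da$ and $\Ra$.
\citet{Pachter} proved the asymptotic form of this positivity for binary
phylogenetic trees, which is the Bandelt--Dress conjecture. He roots both trees
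at a common fifth leaf and averages over planar embeddings. We also use a fifth
point as a root, though our identity is a different one and concerns a single
tree. In the negative direction, \citet[Sec.~2]{BD14} gave eight points of $\R^8$
on which $\ts$ can be negative. For distance covariance, the metric spaces on
which independence is characterised were determined by \citet{Lyons}.

\medskip
\noindent\emph{Conventions.}
All metric spaces are separable and carry their Borel $\sigma$-fields. A
\emph{real tree} $T$ is a metric space in which any two points $p,p'$ are joined
by a unique arc $[p,p']$, and this arc is isometric to an interval. The
\emph{branches} at $v$ are the components of $T\setminus\{v\}$. We use the
following standard facts \citep[see][Ch.~3]{Evans}. Connected subsets are convex,
finitely many points span a finite subtree, and three points have a median
$m(p,p',p'')$. The complement of a point or of a segment has countably many
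components, all open. Only countably many points have three or more branches.
Finally, $T$ satisfies the \emph{four-point condition}: the two largest of the
sums
\begin{equation}\label{eq:sums}
 d(z_1,z_2)+d(z_3,z_4),\qquad d(z_1,z_3)+d(z_2,z_4),\qquad d(z_1,z_4)+d(z_2,z_3)
\end{equation}
are equal. Conversely, a separable space with this property embeds isometrically
in a separable real tree \citep{Dress,Evans}. Our results therefore apply to all
such spaces, including ultrametric spaces and countable sets with the discrete
metric.

Throughout, $X$ takes values in $S$ and $Y$ in $T$. The joint law is $P$, the
margins are $\mu$ and $\nu$, and $\Delta=P-\mu\otimes\nu$.

\subsection{The components and their local form}

The definitions of \citet{BD26} make sense in any metric space. For $Z=X,Y$, put
\begin{gather*}
 k_Z(z,z')=-\tfrac13\E\{a(z,z',Z_3,Z_4)\},\qquad
 \delta_Z=a_Z(1234)-a_Z(1423),\\
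 \ell_Z=\tfrac16\delta_Z+k_Z(Z_1,Z_2)+k_Z(Z_3,Z_4),
\end{gather*}
and
\[
 \Ra=\E\{k_X(X_1,X_2)\,k_Y(Y_1,Y_2)\},\qquad \Da=\E(\ell_X\ell_Y).
\]

Now let $S$ be a real tree and choose a root $o\in S$. The \emph{children} of a
point $v$ are the branches at $v$ that do not contain $o$. Let $S_v$ be the union
of $\{v\}$ and its children. A \emph{fork} at $v$ is a pair $\alpha=(A,A')$ in
which $A$ is a child of $v$ and $A'$ is either $S_v\setminus A$ or another child.
A pair of children is listed once, in either order.

Let $\F_o$ be the set of forks, at all points $v$, whose two sides both have
positive $\mu$-mass. If $v\ne o$ has at most two branches, the only possible fork
at $v$ has $A'=\{v\}$. Hence $\F_o$ is countable. The \emph{score} of a fork is
the centred function
\[
 \pi_\alpha=\mu(A')\1_A-\mu(A)\1_{A'} .
\]
Forks $\beta=(B,B')$ of a real tree $T$ and their scores are defined in the same
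way from $\nu$. Put
\[
 C_{\alpha\beta}=\E\{\pi_\alpha(X)\pi_\beta(Y)\},\qquad
 \xi_{\alpha\beta}=\det\begin{pmatrix}
 \Delta(A\times B)&\Delta(A\times B')\\
 \Delta(A'\times B)&\Delta(A'\times B')\end{pmatrix}.
\]
Taking $x\in S$ and $y\in T$ as roots, define
\begin{equation}\label{eq:Phi}
 \boxed{\quad
 \Phi(x,y)=\frac19\sum_{\alpha\in\F_x}\sum_{\beta\in\F_y}C_{\alpha\beta}^2,
 \qquad
 \Xi=\sum_{\alpha\in\F_x}\sum_{\beta\in\F_y}\xi_{\alpha\beta}^2 .\quad}
\end{equation}

\smallskip
\noindent\emph{An example with ties.}
Let $X=Y$ be uniform on $\{1,2,3\}\subset\R$. For the root $1$ there are two
scores, $\frac13(-2,1,1)$ and $\frac13(0,-1,1)$. For the root $2$ there are
three, $\frac13(2,-1,-1)$, $\frac13(-1,-1,2)$ and $\frac13(1,0,-1)$. The root $3$
is symmetric to $1$. Hence
\[
 \bigl(\Phi(i,j)\bigr)=\frac1{6561}
 \begin{pmatrix}40&64&28\\64&130&64\\28&64&40\end{pmatrix},
 \qquad \Xi=\frac9{6561}.
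\]
Theorem~\ref{thm:main} below gives $\Ra=58/6561$ and $\Da=(70+3)/6561$, the
values found by \citet{BD26}.

\smallskip
The zero set of $\Da$ depends on the geometry of the margins. A point $v$ is a
\emph{node} of $\mu$ if it is an atom or at least three branches at $v$ have
positive mass. It is \emph{plain} if it is not an atom and exactly two branches
have positive mass. At any other point, one branch carries all the mass.

A \emph{free arc} of $\mu$ is a connected component of the set of plain points
that has positive mass. A branch containing a plain point has positive mass, so
no point of a free arc has three branches that meet the arc. Thus a free arc is
isometric to an interval. On $\R$, the free arcs are the maximal atom-free
intervals of positive mass within $\{0<F_X<1\}$.

Call $P$ a \emph{patchwork} if $\Delta$ is concentrated on the rectangles
$I\times J$, where $I$ and $J$ are free arcs of $\mu$ and $\nu$, and the
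restriction of $\Delta$ to each rectangle has zero margins. The \emph{patch}
$P_{IJ}=P(\,\cdot\mid I\times J)$ is then a law on a product of real intervals,
with atomless margins $\mu(\,\cdot\mid I)$ and $\nu(\,\cdot\mid J)$. In
particular, $D(P_{IJ})$ is defined.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $S$ and $T$ be real trees, and let $P$ be any law on $S\times T$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item The function $\Phi$ is bounded and measurable, $\Xi$ does not depend on the
roots, and
\begin{equation}\label{eq:main}
 \boxed{\quad \ts=12\Da+24\Ra,\qquad
 \Da=\int\Phi\,dP+\frac{\Xi}{3},\qquad
 \Ra=\iint\Phi\,d\mu\,d\nu .\quad}
\end{equation}
In particular, $\Da\geq0$, $\Ra\geq0$ and $\ts\geq24\Ra+4\Xi$.
\item $\Ra=0\Longleftrightarrow X\indep Y\Longleftrightarrow\ts=0$.
\item If $S=T=\R$ and the margins are atomless, then $\Xi=0$ and
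$\Phi=(F-F_XF_Y)^2$ on $\supp\mu\times\supp\nu$.
\item $\Da=0$ if and only if $P$ is a patchwork and $D(P_{IJ})=0$ for every
patch.
\item A dependent law with margins $\mu,\nu$ and with $\Da=0$ exists if and only
if both $\mu$ and $\nu$ have a free arc. No such law is absolutely continuous
with respect to $\mu\otimes\nu$.
\end{enumerate}
\end{theorem}

By part~(v), $\Da$ characterises independence as soon as \emph{one} variable is
discrete, or is real with atoms dense in its support. The same holds if one
variable takes values in an ultrametric space, since such a space meets any arc
in at most two points. The last assertion of~(v) applies to every law with a
density with respect to a product of $\sigma$-finite measures. On $\R^2$ this
includes the two classes treated by \citet{BD26}, their mixtures, and absolutely
continuous laws censored at fixed thresholds. Part~(v) also shows that the
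coefficient $24$ in $\ts\geq24\Ra$ is optimal on every pair of trees with more
than one point each.

\medskip
\noindent\emph{Statistical consequence.}
The consistency proof for the permutation test in \citet[Supplement,
Sec.~2]{BD26} uses only the boundedness and antisymmetry of $a$ and the strict
inequality $\ts>0$. By part~(ii), that test is consistent against all dependent
laws on $S\times T$.

\medskip
The two four-boundary inequalities of \citet[Thm.~2]{BD26} are integrated forms
of one pointwise inequality.

\begin{theorem}[Pointwise boundary bound]\label{thm:boundary}
In the setting of Theorem~\ref{thm:main}, for every $(x,y)$,
\[
 9\Phi(x,y)\geq\Psi(x,y):=\sum_{A,B}\Delta(A\times B)^2,
\]
where $A$ and $B$ range over the branches at $x$ and $y$. Consequently,
\[
 9\Da\geq\int\Psi\,dP+3\Xi,\qquad 9\Ra\geq\iint\Psi\,d\mu\,d\nu .
\]
\end{theorem}

On $\R^2$, $\Psi$ is the sum of the squares of the four strict/non-strict
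versions of $F-F_XF_Y$. Our last main result is a converse.

\begin{theorem}[Trees are necessary]\label{thm:converse}
Let $S$ and $T$ be geodesic metric spaces with more than one point each, and
suppose that at least one is not a real tree. Then $S\times T$ carries a law with
$\ts,\Da,\Ra<0$, and a dependent law with $\ts=\Da=\Ra=0$. In both, one variable
can be taken to have two values and the other at most four.
\end{theorem}

\subsection{Projection structure and proof of the decomposition}
\label{subsec:projection}

The first identity in \eqref{eq:main} follows by the projection argument of
\citet[Sec.~1.3]{BD26}. We give it in a form that shows where the geometry
enters.

\begin{lemma}[three-term identity]\label{lem:three}
Let $b_i,b_i'$, $1\leq i\leq3$, be bounded random variables. Suppose that
$\E(b_ib_j')=\gamma$ for $i=j$ and $\E(b_ib_j')=\gamma'$ for $i\ne j$, and that
$b_1'+b_2'+b_3'=0$. Then $\E\{(b_1-b_2)(b_1'-b_2')\}=3\gamma$.
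\end{lemma}

\begin{proof}
The zero sum gives $\gamma+2\gamma'=0$, and the expectation is
$2\gamma-2\gamma'$.
\end{proof}

\begin{lemma}[decomposition]\label{lem:decomposition}
If at least one of the metric spaces $S,T$ satisfies the four-point condition,
then $\ts=12\Da+24\Ra$.
\end{lemma}

\begin{proof}
Let $M_1,M_2,M_3$ be the sums \eqref{eq:sums} for $Z_1,\dots,Z_4$. Then
\[
 a_Z(1234)=\sgn(M_1-M_2),\quad a_Z(1423)=\sgn(M_3-M_1),\quad
 a_Z(1342)=\sgn(M_2-M_3).
\]
These signs add to zero whenever two of the $M_i$ agree. Permuting the indices
$2,3,4$ induces every permutation of the three signs, up to a common factor
$\pm1$. Lemma~\ref{lem:three} therefore gives $\E(\delta_X\delta_Y)=3\ts$.

The kernel $\delta_Z$ is symmetric in the blocks $(Z_1,Z_2)$ and $(Z_3,Z_4)$.
Since $a$ is antisymmetric in its middle arguments, $k_Z$ is centred and
$\E(\delta_Z\mid Z_1,Z_2)=-6k_Z(Z_1,Z_2)$. Hence $\ell_Z$ has conditional mean
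zero given either block. Multiplying the identities
$\delta_Z/6=\ell_Z-k_Z(Z_1,Z_2)-k_Z(Z_3,Z_4)$ for $Z=X,Y$ and taking expectations
gives $3\ts/36=\Da+2\Ra$.
\end{proof}

\noindent\emph{Proof strategy.}
Section~\ref{sec:five} proves an identity for five points of one tree. Averaging
out two of the points leaves a positive semidefinite kernel for each position of
the root. Section~\ref{sec:local} compares this kernel with the Hoeffding
decomposition of $a$ and obtains \eqref{eq:main} directly for arbitrary laws.
Section~\ref{sec:zero} treats the zero sets and the converse, and
Section~\ref{sec:further} gives the bound involving Kendall's tau.

\section{Cut--gap algebra and a five-point identity}\label{sec:five}

In this section $S$ is a real tree with root $o$. It is convenient to reorder the
arguments of $a$ and write
\[
 q(p,p';r,r')=-a(p,r,r',p')=\sgn\{d(p,r')+d(p',r)-d(p,r)-d(p',r')\}.
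\]
This kernel is antisymmetric within each pair and symmetric under exchange of the
pairs. As in Lemma~\ref{lem:decomposition}, the four-point condition gives
\begin{equation}\label{eq:cyclic}
 q(p,p';r,r')+q(p',r;p,r')+q(r,p;p',r')=0 .
\end{equation}

For disjoint sets $A,A'$, put
$\rho_{(A,A')}(p,p')=\1_A(p)\1_{A'}(p')-\1_{A'}(p)\1_A(p')$, and define
\begin{equation}\label{eq:h}
 h_o(p,p';r,r')=\sum_{\alpha}\rho_\alpha(p,p')\,\rho_\alpha(r,r'),
\end{equation}
where $\alpha$ ranges over all forks. If $\rho_\alpha(p,p')\ne0$, then $\alpha$
is a fork at $m(o,p,p')$, and there are at most three such forks. So at most
three terms of \eqref{eq:h} are nonzero.

\begin{proposition}[five-point identity]\label{prop:five}
For all $o,p,p',r,r'\in S$,
\begin{equation}\label{eq:five}
\begin{split}
 h_o(p,p';r,r')={}&q(p,o;r,r')+q(o,p';r,r')\\
 &+q(p,p';r,o)+q(p,p';o,r')-q(p,p';r,r').
\end{split}
\end{equation}
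\end{proposition}

\begin{proof}
Consider the finite tree spanned by the five points, with these points and their
medians as vertices. All functions below are evaluated at its vertices. For an
edge $e$, let $v$ be the endpoint nearer to $o$, and let $A_e$ be the child of
$v$ into which $e$ leads. Put
\[
 c_e=\rho_{(A_e,\,S\setminus A_e)},\qquad f_e=\rho_{(A_e,\,S_v\setminus A_e)}.
\]
Then $c_e-f_e=\rho_{(A_e,\,S\setminus S_v)}$, which is zero if $v=o$. Write
$f\otimes f'$ for the kernel $f(p,p')f'(r,r')$. Let $\Sigma$ be the sum of
$\rho_{(A_e,A_{e'})}\otimes\rho_{(A_e,A_{e'})}$ over unordered pairs of distinct
edges with the same $v$. By definition,
\begin{equation}\label{eq:h-edges}
 h_o=\sum_ef_e\otimes f_e+\Sigma .
\end{equation}

We next count edges and pairs of adjacent edges, as in \citet[Lem.~1]{GH} and
\citet[Sec.~2]{BD26}. With $|e|$ the length of $e$,
\[
 d(p,r')+d(p',r)-d(p,r)-d(p',r')=2\sum_e|e|\,c_e(p,p')c_e(r,r').
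\]
The nonzero products $c_e(p,p')c_e(r,r')$ belong to the $N$ edges of
$[p,p']\cap[r,r']$, and each equals $q(p,p';r,r')$. Two edges meeting at a vertex
determine two branches $A,A'$ there. The corresponding product
$\rho_{(A,A')}(p,p')\rho_{(A,A')}(r,r')$ equals $q(p,p';r,r')$ if both edges lie
in $[p,p']\cap[r,r']$, and is zero otherwise. When $N\geq1$ there are $N-1$ such
pairs. Two adjacent edges either lead into two children of their common vertex,
or one leads into a child and the other towards $o$. Subtracting the pairs from
the edges therefore gives
\begin{equation}\label{eq:q-edges}
 q=\sum_ec_e\otimes c_e-\sum_e(c_e-f_e)\otimes(c_e-f_e)-\Sigma ,
\end{equation}
which also holds when $N=0$. Adding \eqref{eq:h-edges},
\begin{equation}\label{eq:polar}
 q+h_o=\sum_e(c_e\otimes f_e+f_e\otimes c_e).
\end{equation}

Now put $p'=o$ in \eqref{eq:q-edges}. The root lies in no child, so $\Sigma$
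vanishes and $c_e(p,o)=\1_{A_e}(p)$. Also $(c_e-f_e)(p,o)=\1_{A_e}(p)$, unless
$c_e-f_e$ is identically zero. Hence
\[
 q(p,o;r,r')=\sum_e\1_{A_e}(p)f_e(r,r').
\]
Since $c_e(p,p')=\1_{A_e}(p)-\1_{A_e}(p')$, the first two terms on the right of
\eqref{eq:five} add up to $\sum_ec_e\otimes f_e$. By symmetry, the next two add
up to $\sum_ef_e\otimes c_e$. Now \eqref{eq:polar} gives \eqref{eq:five}.
\end{proof}

For a law $\mu$ on $S$, define the bounded measurable kernels
\begin{align}
 K(z,z')&=\iint q(z,p;z',r)\,\mu(dp)\mu(dr),\notag\\
 t(p,p';r)&=\int q(p,p';r,r')\,\mu(dr')-K(p,r)+K(p',r),\notag\\
 g_o(z,z')&=K(z,z')+t(z,o;z')+t(z',o;z).\label{eq:g}
\end{align}
Here $K=3k_X$ is symmetric. By the antisymmetry of $q$, both $K$ and $t$
integrate to zero in each argument, and $t$ is antisymmetric in $p,p'$. By
\eqref{eq:cyclic},
\begin{equation}\label{eq:t-cyclic}
 t(p,p';r)+t(p',r;p)+t(r,p;p')=0 .
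\end{equation}

\begin{corollary}[positivity at every root]\label{cor:psd}
Fix $o\in S$. For $\mu^{\otimes4}$-almost every quadruple, the sum \eqref{eq:h}
may be restricted to $\F_o$. For $\mu^{\otimes2}$-almost every $(z,z')$,
\begin{equation}\label{eq:g-sos}
 g_o(z,z')=\sum_{\alpha\in\F_o}\pi_\alpha(z)\pi_\alpha(z'),\qquad
 \sum_{\alpha\in\F_o}|\pi_\alpha(z)\pi_\alpha(z')|\leq3 .
\end{equation}
\end{corollary}

\begin{proof}
Let $V$ be the countable set consisting of $o$, the atoms, and the points with at
least three branches. There are countably many forks at points of $V$, and those
with a null side contribute zero almost everywhere. A fork at $v\notin V$ has
$A'=\{v\}$. It contributes only if one of $p,p'$ and one of $r,r'$ both equal
$v$. Since two independent draws almost surely do not coincide at a non-atom, the
first assertion follows.

Integrate \eqref{eq:five} in $p'$ and $r'$. The five terms on the right become,
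in order,
\begin{gather*}
 t(p,o;r)+K(p,r)-K(o,r),\qquad K(o,r),\\
 t(r,o;p)+K(p,r)-K(o,p),\qquad K(o,p),\qquad -K(p,r).
\end{gather*}
Their sum is $g_o(p,r)$. On the left, use
$\int\rho_\alpha(p,p')\,\mu(dp')=\pi_\alpha(p)$ and the fact that at most three
terms of \eqref{eq:h} are nonzero.
\end{proof}

\section{Arbitrary laws: the local formulas}\label{sec:local}

Superscripts $X$ and $Y$ indicate kernels built from $(S,\mu)$ and $(T,\nu)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By \eqref{eq:g-sos} and independence of the copies,
\begin{equation}\label{eq:Phi-g}
 9\Phi(x,y)=\E\{g^X_x(X_1,X_2)\,g^Y_y(Y_1,Y_2)\}.
\end{equation}
Thus $\Phi$ is bounded and measurable. Since $\int g_o\,\mu(do)=K$, integrating
against $\mu\otimes\nu$ gives
\[
 9\iint\Phi\,d\mu\,d\nu=\E\{K^X(X_1,X_2)K^Y(Y_1,Y_2)\}=9\Ra .
\]

\medskip
\noindent\emph{The third-order term.}
Abbreviate $K_{ij}=K(Z_i,Z_j)$ and $t_{ij,k}=t(Z_i,Z_j;Z_k)$, and put
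$\theta=\E(t^X_{12,3}t^Y_{12,3})$. The variables $b_1=t_{23,1}$, $b_2=t_{31,2}$
and $b_3=t_{12,3}$ add to zero by \eqref{eq:t-cyclic}. Permuting the indices
permutes them, up to a common sign. By \eqref{eq:g},
\[
 g_{Z_3}(Z_1,Z_2)=K_{12}+b_1-b_2 .
\]
The $b_i$ have mean zero given the first two observations. So \eqref{eq:Phi-g}
and Lemma~\ref{lem:three} give
\begin{equation}\label{eq:third}
 9\int\Phi\,dP=9\Ra+3\theta .
\end{equation}

\medskip
\noindent\emph{The Hoeffding decomposition.}
Define $w$ by
\[
 q(Z_1,Z_2;Z_3,Z_4)=K_{13}-K_{14}-K_{23}+K_{24}
 +t_{12,3}-t_{12,4}+t_{34,1}-t_{34,2}+w .
\]
The definitions of $K$ and $t$ and the symmetries of $q$ show that $w$ integrates
to zero in each of its four arguments. Each of the nine terms is thus centred in
each of its arguments, and no two have the same index set. In the product of the
expansions for $X$ and $Y$, only terms with matching index sets have nonzero
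expectation. Therefore
\begin{equation}\label{eq:anova}
 \ts=\E(q^Xq^Y)=36\Ra+4\theta+\E(w^Xw^Y).
\end{equation}

\medskip
\noindent\emph{The fourth-order term.}
Since $w$ is centred in each argument, any factor $P$ in
$\int w^Xw^Y\,dP^{\otimes4}$ may be replaced by $\Delta$. The measure $\Delta$
has zero margins. Hence the integral against $\Delta^{\otimes4}$ is unchanged if
we add to $w^X$, or to $w^Y$, a bounded function that omits one of the four
arguments. Both $q-w$ and, by \eqref{eq:five}, $q+h_o$ are sums of such
functions. So for any roots $x,y$,
\[
 \E(w^Xw^Y)=\int h^X_xh^Y_y\,d\Delta^{\otimes4}
 =\sum_{\alpha\in\F_x}\sum_{\beta\in\F_y}
 \left(\int\rho_\alpha\rho_\beta\,d\Delta^{\otimes2}\right)^2
 =\sum_{\alpha,\beta}(2\xi_{\alpha\beta})^2=4\Xi .
\]
The second equality uses Corollary~\ref{cor:psd}, which applies because the
margins of $|\Delta|$ are at most $2\mu$ and $2\nu$. In particular, $\Xi$ does
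not depend on the roots. Finally, Lemma~\ref{lem:decomposition},
\eqref{eq:anova} and \eqref{eq:third} give
\[
 \Da=\frac{\ts-24\Ra}{12}=\Ra+\frac\theta3+\frac\Xi3=\int\Phi\,dP+\frac\Xi3 .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
For a branch $A$ at the root $x$, the fork $(A,S\setminus A)$ has score
$\1_A-\mu(A)$. Two forks of this kind give $C_{\alpha\beta}=\Delta(A\times B)$,
and branches of mass $0$ or $1$ contribute nothing to $\Psi$. Keep only these
terms in \eqref{eq:Phi}, and integrate using \eqref{eq:main}.
\end{proof}

\section{Zero sets and sharpness}\label{sec:zero}

\subsection{Signed measures on a tree}

In this subsection, $u$ is a finite signed measure on $S$ with $u\ll\mu$ and
$u(S)=0$. We say that $u$ \emph{vanishes at} $v$ if $u(A)=0$ for every branch $A$
at $v$.

\begin{lemma}[uniqueness]\label{lem:unique}
If $u$ vanishes at every node and at $\mu$-almost every point, then $u=0$.
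\end{lemma}

\begin{proof}
Choose points $p_1,p_2,\dots$ of $\supp\mu$, dense in $\supp\mu$, at which $u$
vanishes. Put $o=p_1$ and $\zeta_n(z)=d(o,m(o,p_n,z))$. Let $\mu_n$ and $u_n$ be
the images of $\mu$ and $u$ under $\zeta_n$, and identify $[o,p_n]$ with
$[0,d(o,p_n)]$. For $0\leq s<d(o,p_n)$, the set $\{\zeta_n>s\}$ is the branch at
$s$ containing $p_n$.

Both ends of the segment lie in the support, so each interior atom of $\mu_n$ is
a node. Each of the countably many components of $S\setminus[o,p_n]$ is mapped to
a single point. Hence, away from its atoms, $\mu_n$ is the restriction of $\mu$
to the segment. It follows that $U(s)=u_n(-\infty,s]$ is zero for $\mu_n$-almost
every $s$.

Given any $s$, choose a nondecreasing sequence of zeros $s_j\leq s$ of $U$ such
that every zero of $U$ in $(-\infty,s]$ is at most some $s_j$. Then
$\bigcap_j(s_j,s]$ is $\mu_n$-null, so $U(s)=\lim_ju_n(s_j,s]=0$. Thus $u_n=0$.

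Any two of the sets $\{\zeta_n>s\}$ are nested or disjoint. By the
$\pi$--$\lambda$ theorem, $u$ is zero on the $\sigma$-field generated by all the
$\zeta_n$. For $z\in\supp\mu$,
\[
 d(o,z)=\sup_n\zeta_n(z),\qquad d(p_n,z)=d(o,p_n)+d(o,z)-2\zeta_n(z).
\]
So the trace of this $\sigma$-field on $\supp\mu$ is the Borel $\sigma$-field,
and $u=0$.
\end{proof}

\begin{lemma}[localisation to free arcs]\label{lem:free}
If $u$ vanishes at every node, then $u$ is concentrated on the free arcs, and
$u(I)=0$ for each free arc $I$.
\end{lemma}

\begin{proof}
Let $v$ be plain, let $H$ be its component in the set of plain points, and let
$A$ be a branch at $v$. We claim that
\begin{equation}\label{eq:beyond}
 u(A\setminus H)=0 .
\end{equation}
We may assume $\mu(A\setminus H)>0$, and choose $p\in(A\setminus H)\cap\supp\mu$.
At each point of $(v,p)$, the two branches along the segment have positive mass.
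Such a point is therefore a node or plain, and in the latter case all its other
branches are null.

The segment $(v,p]$ contains a node. Otherwise $[v,p)\subset H$, and $p$ is
neither a node nor plain. The branch at $p$ containing $v$ then has full mass,
which gives $\mu(A\setminus H)=0$, contrary to assumption.

Choose nodes $v_n\in(v,p]$ with $d(v,v_n)$ nonincreasing and tending to the
infimum over all such nodes. Take a constant sequence if the infimum is attained.
The sets $A_n=\{z:v_n\in[v,z]\}$ increase and lie in $A\setminus H$. Each is the
complement of a branch at a node, so $u(A_n)=0$. A point of
$A\setminus\bigcup_nA_n$ lies in $H$ or in one of countably many null branches
attached to plain points of $(v,p)$. This proves \eqref{eq:beyond}. Summing over
$A$ gives $u(H)=0$.

Let $u'$ be the restriction of $u$ to the union of the free arcs, and let $v$ be
any point. A free arc not containing $v$ lies in a single branch at $v$ and has
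$u$-mass zero. If $v$ is not plain, both $u$ and $u'$ therefore vanish at $v$. If
$v$ is plain, \eqref{eq:beyond} gives $u(A)=u(A\cap H)=u'(A)$ for each branch $A$
at $v$. Thus $u-u'$ vanishes at every point, and Lemma~\ref{lem:unique} gives
$u=u'$.
\end{proof}

For a finite signed measure $\lambda$ on $S$, put
\[
 G_\lambda(u)=\iiint g_o(z,z')\,u(dz)u(dz')\lambda(do)
 =\int\sum_{\alpha\in\F_o}\left(\int\pi_\alpha\,du\right)^2\lambda(do),
\]
where the second form follows from \eqref{eq:g-sos}. This is linear in $\lambda$.
For $\lambda\geq0$, the square root of $G_\lambda$ is a seminorm that is
continuous in total variation. Its null vectors form a closed subspace, and
adding one to $u$ does not change $G_\lambda(u)$.

\begin{lemma}[energy]\label{lem:energy}
\textup{(a)} $G_u(u)=0$. \quad \textup{(b)} If $G_\mu(u)=0$, then $u=0$.
\end{lemma}

\begin{proof}
For (a), integrate \eqref{eq:g} against $u$ in all three variables. The term $K$
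disappears because $u(S)=0$, and the terms $t$ disappear by antisymmetry.

In (b), for $\mu$-almost every $o$ we have $\int\pi_\alpha\,du=0$ for all
$\alpha\in\F_o$. For a fork $(A,S\setminus A)$ at the root, this integral is
$u(A)$. So $u$ vanishes at $\mu$-almost every point, and hence at every atom. At
a node that is not an atom, any two branches $A,A'$ of positive mass form a fork
for every root in a third. Thus $u(A)/\mu(A)=u(A')/\mu(A')$, and the common value
is zero since $u(S)=0$. Now apply Lemma~\ref{lem:unique}.
\end{proof}

\subsection{Completion of the main theorem}

For $H\subset S$ with $\mu(H)>0$, let $\nu_H$ be the law of $Y$ given $X\in H$.
Unless marked otherwise, $G$ now refers to $(T,\nu)$. For $\alpha=(A,A')$ we have
$C_{\alpha\beta}=\mu(A)\mu(A')\int\pi_\beta\,d(\nu_A-\nu_{A'})$. Hence, with
$\delta_y$ the point mass at $y$,
\begin{equation}\label{eq:Phi-G}
 9\Phi(x,y)=\sum_{(A,A')\in\F_x}\mu(A)^2\mu(A')^2\,G_{\delta_y}(\nu_A-\nu_{A'}).
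\end{equation}

\begin{proposition}[no dependence at nodes]\label{prop:nodes}
If $\int\Phi\,dP=0$, then the event $\{X\in A\}$ is independent of $Y$ for every
branch $A$ at a node of $\mu$.
\end{proposition}

\begin{proof}
Integrating \eqref{eq:Phi-G} over $H\times T$ shows that
\begin{equation}\label{eq:null}
 G_{\nu_H}(\nu_A-\nu_{A'})=0
 \quad\text{if $\mu(H)>0$ and $(A,A')\in\F_x$ for all $x\in H$.}
\end{equation}

\noindent\emph{Atoms.}
Let $v$ be an atom and put $\lambda=\nu_{\{v\}}$. Apply \eqref{eq:null} with
$H=\{v\}$ to the forks $(A,S\setminus A)$ at $v$. This gives
$G_\lambda(\nu_A-\nu)=0$ for every branch $A$ at $v$ of positive mass. Since
\[
 \mu\{v\}(\lambda-\nu)=-\sum_A\mu(A)(\nu_A-\nu),
\]
the measure $u=\lambda-\nu$ is also a null vector of $G_\lambda$. By
Lemma~\ref{lem:energy}(a), $G_\nu(u)=G_\lambda(u)-G_u(u)=0$. So $\lambda=\nu$ by
Lemma~\ref{lem:energy}(b). Then $G_\nu(\nu_A-\nu)=0$, and $\nu_A=\nu$.

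\medskip
\noindent\emph{Other nodes.}
Let $A_1,A_2,A_3,\dots$ be the branches of positive mass at a node that is not an
atom. Write $\nu_i=\nu_{A_i}$ and $G_i=G_{\nu_i}$. By \eqref{eq:null},
\begin{equation}\label{eq:null-three}
 G_l(\nu_i-\nu_j)=0\qquad\text{for distinct }i,j,l .
\end{equation}
Consequently, $\gamma_i=G_i(\nu_i-\nu_j)$ does not depend on $j\ne i$.
Lemma~\ref{lem:energy}(a) with $u=\nu_i-\nu_j$ gives $\gamma_i=\gamma_j$. Call
the common value $\gamma$.

Now take $u=\nu_1+\nu_2-2\nu_3$. By \eqref{eq:null-three}, $G_1(u)=G_2(u)=\gamma$
and $G_3(u)=4\gamma$. Hence
\[
 0=G_u(u)=\gamma+\gamma-8\gamma,
\]
so $\gamma=0$. Thus $G_l(\nu_i-\nu_j)=0$ for all $l$. Averaging over $l$ with
weights $\mu(A_l)$ gives $G_\nu(\nu_i-\nu_j)=0$. All the $\nu_i$ therefore
coincide, and so they equal $\nu$.
\end{proof}

\begin{proposition}[patchwork formula]\label{prop:patch}
Let $P$ be a patchwork. Then $\Xi=0$ and
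\[
 \Da=\sum_{I,J}\mu(I)^3\nu(J)^3\,D(P_{IJ}).
\]
On $I\times J$, the function $\Phi$ is $\mu(I)^2\nu(J)^2$ times the integrand
defining $D(P_{IJ})$. It is zero on the rest of $\supp\mu\times\supp\nu$.
\end{proposition}

\begin{proof}
Let $x\in\supp\mu$, and let $\alpha\in\F_x$ be a fork at $v$. If $v$ lies in no
free arc, the indicators of both sides of $\alpha$ are constant on every free
arc. Since $C_{\alpha\beta}=\int\pi_\alpha\pi_\beta\,d\Delta$, the patchwork
property gives $C_{\alpha\beta}=\xi_{\alpha\beta}=0$ for all $\beta$.

Suppose that $v$ lies in a free arc. If $v\ne x$, the branch at $v$ containing
$x$ has positive mass. Then only one child of $v$ has positive mass, and no fork
at $v$ belongs to $\F_x$. So $v=x$. If $L_x,L_x'$ are the two branches at $x$ of
positive mass, $\alpha$ is one of the three forks
\[
 (L_x,S\setminus L_x),\qquad(L_x',S\setminus L_x'),\qquad(L_x,L_x').
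\]
The sides of each are complementary up to a null set. Hence $\xi_{\alpha\beta}=0$
and $\pi_\alpha=\pm\{\1_{L_x}-\mu(L_x)\}$ almost everywhere.

The same applies to $y\in\supp\nu$. Thus $\Xi=0$, and $\Phi(x,y)=0$ off the
rectangles. For $(x,y)\in I\times J$, nine equal terms remain in \eqref{eq:Phi},
so
\[
 \Phi(x,y)=\Delta(L_x\times L_y)^2
 =\Delta\bigl((L_x\cap I)\times(L_y\cap J)\bigr)^2 .
\]
This is the stated multiple of the integrand. Since $P(I\times J)=\mu(I)\nu(J)$,
the formula for $\Da$ follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)--(v)}]
\emph{The zero sets of $\Ra$ and $\ts$.}
Under independence, $\Phi$ and $\Xi$ vanish, and so do all three functionals. By
part~(i), $\ts=0$ implies $\Ra=0$. Suppose that $\Ra=0$. Integrate
\eqref{eq:Phi-G} against $\mu\otimes\nu$ and use Lemma~\ref{lem:energy}(b) on
$T$. For $\mu$-almost every $x$, we obtain $\nu_A=\nu_{A'}$ for all
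$(A,A')\in\F_x$. For a Borel set $B\subset T$, the measure
$u=\Delta(\,\cdot\times B)$ then satisfies
\[
 \int\pi_\alpha\,du=\mu(A)\mu(A')\{\nu_A(B)-\nu_{A'}(B)\}=0
\]
for all these forks. Lemma~\ref{lem:energy}(b) on $S$ gives $u=0$. Hence
$\Delta=0$, proving (ii).

\medskip
\noindent\emph{Atomless real margins.}
Here each margin has a single free arc, of full mass, and every law is a
patchwork. Part~(iii) follows from Proposition~\ref{prop:patch}.

\medskip
\noindent\emph{The zero set of $\Da$.}
If $\Da=0$, then $\int\Phi\,dP=0$. By Proposition~\ref{prop:nodes}, each measure
$\Delta(\,\cdot\times B)$ vanishes at every node of $\mu$. By
Lemma~\ref{lem:free}, it is concentrated on the free arcs of $\mu$ and gives each
of them mass zero. The same holds with the coordinates interchanged, so $P$ is a
patchwork. Proposition~\ref{prop:patch} now gives both directions of (iv).

\medskip
\noindent\emph{Margins and sharpness.}
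We use two results of \citet[Prop.~3 and Rem.~1]{Yanagimoto}. An absolutely
continuous law on $\R^2$ with $D=0$ is a product law, and there is a dependent
law with uniform margins and $D=0$.

If one margin has no free arc, the only patchwork is $\mu\otimes\nu$. If both
have free arcs, say $I$ and $J$, let $Q$ be the law on $I\times J$ with margins
$\mu(\,\cdot\mid I)$, $\nu(\,\cdot\mid J)$ and Yanagimoto's copula. Replace the
restriction of $\mu\otimes\nu$ to $I\times J$ by $\mu(I)\nu(J)Q$. The result is a
dependent patchwork with $\Da=0$, for which $\ts=24\Ra>0$.

Finally, suppose that $\Da=0$ and $P\ll\mu\otimes\nu$. Each patch has an
absolutely continuous copula and $D=0$, so it is a product law. Hence $\Delta=0$,
which completes the proof of (v).
\end{proof}

\subsection{Failure outside trees}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Assume that $S$ is not a real tree. For $o\in S$ and $z,z'\ne o$, write
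$z\sim_oz'$ if $d(z,z')<d(z,o)+d(o,z')$. This relation is reflexive and
symmetric.

Suppose it were transitive for every $o$. Its classes would then partition
$S\setminus\{o\}$ into open sets. If $o$ is an interior point of a geodesic from
$p$ to $p'$, then $p\not\sim_op'$, so every arc from $p$ to $p'$ would pass
through $o$. Every such arc would contain the geodesic and hence equal it, making
$S$ a real tree. Therefore there are points $o,p,p',r$ with
\[
 p\sim_or,\qquad p'\sim_or,\qquad p\not\sim_op' .
\]

Let $Y$ take two values of $T$, labelled $0$ and $1$, with equal probability. For
$0\leq s\leq1$ and small $\varepsilon>0$, let the conditional laws of $X$ be
\[
 \mu_0=(1-s\varepsilon)\delta_o+s\varepsilon\delta_r,\qquad
 \mu_1=(1-2\varepsilon)\delta_o+\varepsilon\delta_p+\varepsilon\delta_{p'} .
\]
Put $u=\mu_1-\mu_0\ne0$, and extend $q^X$ multilinearly to measures. In terms of
the labels, $q^Y(y_1,y_2;y_3,y_4)=(y_1-y_2)(y_3-y_4)$ and
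$K^Y(y,y')=(y-\frac12)(y'-\frac12)$. The antisymmetry of $q^X$ within pairs gives
\[
 \ts=\tfrac14q^X(u,\mu_0;u,\mu_0),\qquad
 9\Ra=\tfrac1{16}q^X(u,\mu;u,\mu)=\tfrac14\ts .
\]
A two-point space satisfies the four-point condition, so
Lemma~\ref{lem:decomposition} yields $\Da=\Ra=\ts/36$.

The value $q^X(z,o;z',o)$ is $1$ if $z\sim_oz'$ and $0$ otherwise, including when
$z$ or $z'$ equals $o$. Hence
\[
 4\ts=\varepsilon^2(2-4s+s^2)+O(\varepsilon^3).
\]
For small fixed $\varepsilon$, this is negative at $s=1$ and positive at $s=0$.
By continuity it vanishes at some intermediate $s$.
\end{proof}

\section{Further consequences and comparison}\label{sec:further}

\subsection{The sharp quadratic bound from Kendall's tau}

For real variables, let $\tau=\E\{\sgn(X_1-X_2)\sgn(Y_1-Y_2)\}$.
\citet[Sec.~5.2]{BD26} showed that the best constant $c_*$ in
$\ts\geq c_*\tau^2$ lies in $[2/9,1/4]$, and left its value open. Their lower
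bound uses the four-boundary inequalities. One more fork at each root closes the
gap.

\begin{proposition}[Sharp Kendall bound]\label{prop:kendall}
Every law on $\R^2$ satisfies $\ts\geq\tau^2/4$, and the constant $1/4$ is
optimal.
\end{proposition}

\begin{proof}
Put $\sigma(x,y)=\operatorname{Cov}\{\sgn(x-X),\sgn(y-Y)\}$ and
$M=P+\mu\otimes\nu$. With $\kappa=\E\{\sgn(X_1-X_2)\sgn(Y_1-Y_3)\}$, the
integrals of $\sigma$ against $P$ and $\mu\otimes\nu$ are $\tau-\kappa$ and
$\kappa$. Let $\phi=d\Delta/dM$, so that $|\phi|\leq1$, $dP=\frac12(1+\phi)\,dM$
and $d(\mu\otimes\nu)=\frac12(1-\phi)\,dM$. Using \eqref{eq:main},
\begin{equation}\label{eq:M}
 \tau=\int\sigma\,dM,\qquad \ts\geq6\int(3-\phi)\Phi\,dM,\qquad
 \int(3+\phi)\,dM=6 .
\end{equation}

Fix $x$, and put $l=\mu(-\infty,x)$, $r=\mu(x,\infty)$ and $s=l+r=1-\mu\{x\}$.
The three forks at the root $x$ have scores
\[
 \pi_1=\1_{(-\infty,x)}-l,\qquad\pi_2=\1_{(x,\infty)}-r,\qquad
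 \pi_3=r\pi_1-l\pi_2 ,
\]
and any of them that is missing from $\F_x$ is zero almost everywhere. The
centred version of $\sgn(x-\cdot)$ is
\[
 \pi_1-\pi_2=\Bigl(1-\frac{sr}2\Bigr)\pi_1-\Bigl(1-\frac{sl}2\Bigr)\pi_2
 +\frac s2\,\pi_3 .
\]
The squares of these coefficients add up to
$2-s^2+\frac14s^2(1+l^2+r^2)\leq2-s^2/2$. Treat $y$ in the same way, with
$s'=1-\nu\{y\}$. By Cauchy--Schwarz and \eqref{eq:Phi},
\begin{equation}\label{eq:sigma}
 \sigma(x,y)^2\leq36\Bigl(1-\frac{s^2}4\Bigr)\Bigl(1-\frac{s'^2}4\Bigr)\Phi(x,y).
\end{equation}

Let $\eta=\min(1,s+s')$. If $s+s'<1$, both $P$ and $\mu\otimes\nu$ give the point
$(x,y)$ a mass in $[1-\eta,1]$, so $|\phi|\leq\eta/(2-\eta)\leq\eta$ there. Hence
$|\phi|\leq\eta$ in all cases. Since $s^2+s'^2\geq\eta^2/2$, the
arithmetic--geometric mean inequality gives
\[
 \Bigl(1-\frac{s^2}4\Bigr)\Bigl(1-\frac{s'^2}4\Bigr)
 \leq\Bigl(1-\frac{\eta^2}{16}\Bigr)^2\leq1-\frac{31}{256}\eta^2
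 \leq1-\frac{\phi^2}9 .
\]
Thus \eqref{eq:sigma} yields $\sigma^2\leq4(3-\phi)(3+\phi)\Phi$. By
\eqref{eq:M} and Cauchy--Schwarz,
\[
 \tau^2\leq6\int\frac{\sigma^2}{3+\phi}\,dM\leq24\int(3-\phi)\Phi\,dM\leq4\ts .
\]
Optimality follows from the $3\times3$ tables of \citet[Supplement,
Sec.~3]{BD26}, along which $\ts/\tau^2\to1/4$.
\end{proof}

\subsection{Outlook}

Theorem~\ref{thm:main}(iv) shows that ties and branching create no new way for
$\Da$ to vanish. Every example is assembled from copulas with $D=0$. We do not
classify those copulas; examples beyond Yanagimoto's are given by
\citet{EvenZohar}.

Theorem~\ref{thm:converse} concerns geodesic spaces. For general metric spaces,
the four-point condition is sufficient for positivity of $\ts$, and the proof of
Theorem~\ref{thm:converse} shows that transitivity of every relation $\sim_o$ is
necessary. An exact criterion in that generality remains open.

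\begin{thebibliography}{99}

\bibitem[Bergsma and Dassios(2014)]{BD14}
W.~Bergsma and A.~Dassios.
A consistent test of independence based on a sign covariance related to Kendall's
tau. \emph{Bernoulli}, 20:1006--1028, 2014.

\bibitem[Bergsma and Dassios(2026)]{BD26}
W.~Bergsma and A.~Dassios.
Bergsma--Dassios sign covariance with ties: a nonnegative decomposition and sharp
bounds. arXiv:2609.06529, 2026.

\bibitem[Blum et~al.(1961)]{BKR}
J.~R. Blum, J.~Kiefer and M.~Rosenblatt.
Distribution free tests of independence based on the sample distribution
function. \emph{Ann. Math. Statist.}, 32:485--498, 1961.

\bibitem[Dress(1984)]{Dress}
A.~W.~M. Dress.
Trees, tight extensions of metric spaces, and the cohomological dimension of
certain groups: a note on combinatorial properties of metric spaces.
\emph{Adv. Math.}, 53:321--402, 1984.

\bibitem[Drton et~al.(2020)]{DHS}
M.~Drton, F.~Han and H.~Shi.
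High-dimensional consistent independence testing with maxima of rank
correlations. \emph{Ann. Statist.}, 48:3206--3227, 2020.

\bibitem[Evans(2008)]{Evans}
S.~N. Evans.
\emph{Probability and Real Trees}. Lecture Notes in Mathematics 1920. Springer,
2008.

\bibitem[Even-Zohar(2020)]{EvenZohar}
C.~Even-Zohar.
independence: Fast rank tests. arXiv:2010.09712, 2020.

\bibitem[Gr\"unewald and Huang(2026)]{GH}
S.~Gr\"unewald and L.~Huang.
Bergsma--Dassios sign covariance characterises independence for arbitrary
real-valued bivariate laws. arXiv:2608.30331, 2026.

\bibitem[Hoeffding(1948)]{Hoeffding}
W.~Hoeffding.
A non-parametric test of independence. \emph{Ann. Math. Statist.}, 19:546--557,
1948.

\bibitem[Lyons(2013)]{Lyons}
R.~Lyons.
Distance covariance in metric spaces. \emph{Ann. Probab.}, 41:3284--3305, 2013.

\bibitem[Pachter(2026)]{Pachter}
L.~Pachter.
The maximum quartet distance between phylogenetic trees. arXiv:2608.03542, 2026.

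\bibitem[Shi et~al.(2022)]{SDH}
H.~Shi, M.~Drton and F.~Han.
On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109:317--333,
2022.

\bibitem[Yanagimoto(1970)]{Yanagimoto}
T.~Yanagimoto.
On measures of association and a related problem.
\emph{Ann. Inst. Statist. Math.}, 22:57--63, 1970.

\end{thebibliography}
\end{document}
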